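# A Laman-Type Theorem for Generic Constant-Velocity Time-of-Arrival Networks in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile agents often have to recover their positions, velocities and clocks from timestamped messages alone. In this work, we determine which communication patterns allow this locally for an anchor-free network of $n\ge2$ nodes in $\mathbb R^3$ with constant velocities, affine clocks and noise-free time-of-arrival (TOA) measurements. Suppose that the node parameters and the sending times of the individual messages are generic. We prove that the network is locally determined, up to a spacetime translation, a Lorentz transformation and a scaling, if and only if its messages contain a spanning tree and $7n-10$ further messages, at most $7k-10$ of which lie within any $k\ge2$ nodes. This condition can be tested in polynomial time. The proof rests on a rank formula for generic frameworks of lines in four-dimensional space. If $n\ge4$ and the condition survives the loss of any one node, the solution is globally unique up to the same transformations. For generic node parameters and five distinct messages per link, sent on any schedule, 5-connectivity suffices for local uniqueness and 6-connectivity for global uniqueness.

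## I. Introduction

Teams of aerial robots and satellites often operate without anchors and without a common clock. Their basic measurement is a pair of timestamps, recorded by the sender and the receiver of a message. Before designing an estimator, one needs to know whether the messages exchanged can determine the state of the network at all.

Rigidity theory answers such questions from the communication graph [1]. For static nodes with known distances, generic rigidity in the plane is decided by the count of Pollaczek-Geiringer and Laman [2]. The corresponding count fails in three dimensions, where a more involved characterization was only recently completed [3].

Wen, Schoof and Chapman [4] brought clocks into this theory. They defined joint position-clock rigidity for static nodes with unknown offsets and skews, and studied graph conditions for it under bidirectional communication. In three dimensions their condition is sufficient only, and they note the difficulty of directed graphs. Cros et al. [5] treated one-way measurements between static nodes with unknown offsets. They showed that rigidity amounts to a decomposition into a distance rigid graph and a connected graph.

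Both theories assume that the nodes stand still. For moving nodes, there are estimators of clocks and time-varying ranges [6], and methods that recover trajectories from distances sampled in a common time frame [7]. These works do not characterize the communication patterns for which trajectories and clocks can be recovered together.

In this paper, we give that characterization for generic networks in $\mathbb R^3$ with constant velocities, affine clocks, exact timestamps and generic sending times. Such a network is infinitesimally rigid exactly when its messages contain a spanning tree and a disjoint Laman-type set with count $7n-10$ (Theorem 14). Message directions play no role. We also give a sufficient condition for global uniqueness (Theorem 16). Although motion adds three unknowns per node, it can reduce the number of links required. A static network needs at least $3n-6$ links, while a generic mobile network with five messages per link can be rigid with $(7n-10)/4$.

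The approach is to regard a moving clock as a parametrized line in spacetime. This leads to bar frameworks of lines in four dimensions, whose generic rank we determine (Theorem 8). The closest earlier result is Tay's theorem on linked flats of codimension two [8], [9]. Our lines have codimension three, so that theorem does not apply, and neither does the three-dimensional theory.

Several ingredients have precedents. We use the homogeneous model of infinitesimal motions, as in [3]. Affine motions on a neighborhood appear as obstructions to vertex addition in [10] and [3]. Dimension counts for varieties attached to frameworks are used in [11]. Lemma 7 adapts Lovász's argument for generic points on flats [12], and our vertex weights and connectivity arguments follow Lovász and Yemini [13].

Section II defines mobile joint rigidity. Section III connects it to line frameworks, and Section IV proves the rank formula. Section V derives the conditions for local and global uniqueness.

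*Notation:* For a graph $\mathcal G$, $\mathcal G[Y]$ is the subgraph induced by $Y$, and $g(\mathcal G)$ is the size of a maximal forest. A symmetric matrix is identified with its quadratic form. For a matrix, projective point or subspace $z$, $\operatorname{td}(z/\mathbb K)$ is the transcendence degree over the field $\mathbb K$ of its coordinates in an affine chart. It is additive in towers of fields. If $\mathbb K$ is algebraically closed and $z$ lies on a $\mathbb K$-variety of dimension $d$, then $\operatorname{td}(z/\mathbb K)\le d$, with equality only if $z$ is a generic point of a component.

## II. Mobile Joint Rigidity

In this section, we extend the joint rigidity model of [4] to moving nodes. The signal speed is normalized to one.

**Assumption 1 (Constant velocities and affine clocks).** At reference time $t$, node $i$ is at $p_i+t\nu_i\in\mathbb R^3$, where $\|\nu_i\|<1$. Its clock reading $T$ satisfies $t=\alpha_iT+\beta_i$, where $\alpha_i>0$. All these parameters are unknown, and timestamps are exact.

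Assumption 1 holds throughout. The time and place at which node $i$ reads $T$ form the event
$$x_i(T)=a_i+Tb_i\in\mathbb R^4,\qquad a_i=(\beta_i,\;p_i+\beta_i\nu_i),\quad b_i=\alpha_i(1,\nu_i).$$
We call $\sigma=(a_i,b_i)_{i=1}^n\in\mathbb R^{8n}$ the *configuration*. Let $\eta=\operatorname{diag}(-1,1,1,1)$ and $\langle x,y\rangle=x^T\eta y$, so that $\langle b_i,b_i\rangle<0$. Define
$$f_{ij}(\sigma;s,t)=\langle x_i(s)-x_j(t),\,x_i(s)-x_j(t)\rangle .$$

The messages are the edges of a loopless directed multigraph $\mathcal D$. The edges of its underlying simple undirected graph are called *links*. A message $e$ from $i$ to $j$ has a sending timestamp $T^i_e$ and a receiving timestamp $T^j_e$. Its travel time equals the distance travelled, so
$$f_{ij}(\sigma;T_e^i,T_e^j)=0. \tag{1}$$
When all velocities vanish, this is the constraint of [4]. A *mobile framework* $(\mathcal D,\sigma)$ consists of $\mathcal D$, $\sigma$ and the sending timestamps.

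**Definition 1.** A configuration is **generic** if its coordinates are algebraically independent over $\mathbb Q$. A mobile framework is **generic** if these coordinates and the sending timestamps, one for each message, are algebraically independent over $\mathbb Q$.

The *joint rigidity matrix* $R$ is the Jacobian of the left sides of (1) with respect to $\sigma$, with the timestamps held fixed. A variation $\delta\sigma$ changes $f_{ij}$ by the polynomial
$$\delta f_{ij}(s,t)=2\langle x_i(s)-x_j(t),\,\delta x_i(s)-\delta x_j(t)\rangle .$$

Timestamps cannot detect a spacetime translation, a Lorentz transformation that preserves the direction of time, or a positive scaling. We call compositions of these *trivial transformations*. The corresponding *trivial variations* are
$$\delta x_i(T)=(\Omega+\kappa I_4)x_i(T)+\xi,\qquad \eta\Omega\text{ skew-symmetric}.$$

**Definition 2.** A mobile framework is **infinitesimally joint rigid** if every element of $\operatorname{Null}(R)$ is trivial.

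**Lemma 3.** Let $n\ge2$ and let $\sigma$ be generic. Then $(\Omega,\kappa,\xi)$ is determined by the values of the trivial variation on any two nodes. The framework is infinitesimally joint rigid if and only if $\operatorname{rank}(R)=8n-11$.

*Proof.* A trivial variation has $\delta f_{ij}=2\kappa f_{ij}$, so it lies in $\operatorname{Null}(R)$. If it vanishes on nodes $i$ and $j$, then $\kappa=0$. The skew matrix $\eta\Omega$ then annihilates the independent vectors $a_i-a_j$, $b_i$, $b_j$, so $\Omega=0$ and $\xi=0$. Hence the trivial variations form a space of dimension $6+1+4=11$. ∎

The derivative of (1) in the receiving timestamp is nonzero, because $b_j$ is not orthogonal to any nonzero null vector. Thus $R$ is, up to row scaling, the Jacobian of the receiving timestamps as functions of $\sigma$. Its rank is locally constant at a generic framework. By the constant rank theorem, infinitesimal joint rigidity is there equivalent to local uniqueness of $\sigma$ up to trivial transformations.

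For a message $e$, let $\mathbb T_e$ be the algebraic closure of the field generated by $\sigma$ and the sending timestamps of all other messages. By (1), it also contains their receiving timestamps.

**Lemma 4.** Let $\sigma$ be generic. A polynomial $q(s,t)$ of degree at most two is a scalar multiple of $f_{ij}$ in each of the following cases:

(a) $q$ vanishes at five distinct zeros of $f_{ij}$;

(b) the framework is generic, $q$ vanishes at $(T_e^i,T_e^j)$ for a message $e$ between $i$ and $j$, and $q$ has coefficients in $\mathbb T_e$.

*Proof.* The matrix of the conic $f_{ij}$ is the Gram matrix of $a_i-a_j$, $b_i$, $-b_j$, which is nonsingular. So the conic is irreducible. If $q$ is not a multiple of $f_{ij}$, the two have at most four common zeros, which excludes (a). In case (b) these zeros have coordinates in $\mathbb T_e$, but the sending timestamp of $e$ is not in $\mathbb T_e$. ∎

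## III. Connection to Line Rigidity

We now separate the clock rates from the remaining geometry. A *line framework* on a simple graph $\mathcal G$ assigns to each vertex a matrix $P_i\in\mathbb C^{5\times2}$ of rank two. Its column space $L_i$ is a line of $\mathbb P^4$. Unless stated otherwise, the $10n$ entries of $P=(P_i)$ are algebraically independent over $\mathbb Q$.

For $Q=(Q_i)$ with $Q_i\in\mathbb C^{5\times2}$, define the *strains*
$$E_{ij}=P_i^TQ_j+Q_i^TP_j\in\mathbb C^{2\times2}.$$
We call $Q$ a *motion* if $E_{ii}=0$ for every vertex and $E_{ij}=0$ for every edge. The vertex equations leave seven dimensions per vertex. Write $\operatorname{Mot}(\mathcal G)$ for the space of motions, and put
$$r(\mathcal G)=7n-\dim\operatorname{Mot}(\mathcal G).$$
A motion is *trivial* on a vertex set if $Q_i=AP_i$ there, for a single skew matrix $A$.

For a vertex set $I$, let $P_I$ and $Q_I$ be the block rows $[P_i]_{i\in I}$ and $[Q_i]_{i\in I}$. The symmetric matrix $E_I=P_I^TQ_I+Q_I^TP_I$ has blocks $E_{ij}$.

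**Lemma 5.** Let $Q$ be a motion of $\mathcal G$.

(a) For each edge $ij$ there is a unique skew $A_{ij}$ with $Q_i=A_{ij}P_i$ and $Q_j=A_{ij}P_j$.

(b) If $i$ and $j$ are distinct neighbors of $v$, the equations $E_{vv}=E_{vi}=E_{vj}=0$ determine $Q_v$ from $P$, $Q_i$ and $Q_j$.

(c) $Q$ is trivial on each clique of size at least two, and on the union of two cliques that share two vertices.

(d) If $v$ is adjacent to every vertex of $I$ and $P_Ix\in L_v$, then $x^TE_Ix=0$.

*Proof.* (a) Extend the four columns of $[P_i\ P_j]$ to a basis. In this basis four columns of $A_{ij}$ are prescribed, and their top $4\times4$ block is skew. Skew-symmetry determines the last column.

(b) The difference of two solutions is $hy^T$, where $h$ is the equation of the hyperplane $L_i+L_j$. The matrix $P_v^Thy^T$ is skew of rank at most one, so it is zero. Since $P_v^Th\ne0$, we get $y=0$.

(c) If $v,i,j$ form a triangle, (b) gives $Q_v=A_{ij}P_v$. Both assertions follow.

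(d) If $P_Ix=P_vy$, then $x^TE_Ix=2y^TP_v^TQ_Ix=-2y^TQ_v^TP_Ix=-2y^TQ_v^TP_vy=0$. ∎

**Lemma 6.** Let $\sigma$ be generic. The variations with $\delta f_{ij}\in\mathbb Rf_{ij}$ for every edge of $\mathcal G$ form a subspace of codimension $r(\mathcal G)+g(\mathcal G)$ in $\mathbb R^{8n}$.

*Proof.* Put $\kappa_i=\langle b_i,\delta b_i\rangle/\langle b_i,b_i\rangle$. If $\delta f_{ij}=2\kappa f_{ij}$, the coefficients of $s^2$ and $t^2$ give $\kappa=\kappa_i=\kappa_j$. So $\kappa_i$ is constant on each of the $n-g(\mathcal G)$ components. After subtracting one scaling per component, we are left with the variations for which all $\kappa_i=0$ and $\delta f_{ij}=0$ on all edges.

When $\kappa_i=0$, the function $\langle x_i(s),\delta x_i(s)\rangle$ is affine in $s$. We can therefore define $P_i$ and $Q_i$ by
$$P_i\begin{bmatrix}1\\ s\end{bmatrix}=\begin{bmatrix}1\\ x_i(s)\end{bmatrix},\qquad Q_i\begin{bmatrix}1\\ s\end{bmatrix}=\begin{bmatrix}\langle x_i(s),\delta x_i(s)\rangle\\ -\eta\,\delta x_i(s)\end{bmatrix}.$$
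Then $E_{ii}=0$ and $[1\ s]E_{ij}[1\ t]^T=\frac12\delta f_{ij}(s,t)$. At each vertex this is an injective map between spaces of dimension seven. So the remaining variations correspond exactly to the motions.

Replacing $(P_i,Q_i)$ by $(P_i\Gamma_i,Q_i\Gamma_i)$ with generic $\Gamma_i\in GL_2$ makes $P$ generic and preserves the dimension of the motion space. The subspace in the statement thus has dimension $(7n-r(\mathcal G))+(n-g(\mathcal G))$. ∎

For a set $\mathcal F$ of messages, $r(\mathcal F)$ and $g(\mathcal F)$ refer to the graph of links that $\mathcal F$ uses.

**Lemma 7.** In a generic mobile framework, the rows of $R$ indexed by $\mathcal F$ are independent if and only if $|\mathcal F'|\le r(\mathcal F')+g(\mathcal F')$ for all $\mathcal F'\subseteq\mathcal F$.

*Proof.* The rows of $\mathcal F'$ annihilate the subspace of Lemma 6 for the links of $\mathcal F'$. This proves necessity.

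Conversely, let $\mathcal C$ be a minimal dependent set of rows and let $e\in\mathcal C$ join $i$ and $j$. The null space of $\mathcal C$ equals that of $\mathcal C-e$, so it has a basis over $\mathbb T_e$. By Lemma 4(b), $\delta f_{ij}$ is a multiple of $f_{ij}$ throughout this null space. This holds for every $e\in\mathcal C$, so Lemma 6 gives $|\mathcal C|-1=r(\mathcal C)+g(\mathcal C)$. Thus $\mathcal C$ violates the inequality. ∎

## IV. The Rank of a Line Framework

It remains to compute $r$. The *closure* of $\mathcal G$ joins every pair $ij$ for which $E_{ij}$ vanishes on $\operatorname{Mot}(\mathcal G)$. It has the same motions as $\mathcal G$. A graph equal to its closure is *closed*, and its maximal cliques of size at least two are its *bodies*.

By Lemma 5(c), distinct bodies share at most one vertex. An induced subgraph $\mathcal G[Y]$ of a closed graph is closed. Its bodies are the intersections of $Y$ with bodies of $\mathcal G$ that have size at least two. For a closed graph, define
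$$w(\mathcal G)=\sum_{X\text{ a body}}(7|X|-10).$$

**Theorem 8.** Every closed graph satisfies $r(\mathcal G)=w(\mathcal G)$.

A complete graph on $X$, with $|X|\ge2$, has rank $7|X|-10$ by Lemma 5. Hence $r\le w$. For the rest of this section, suppose that $\mathcal G$ is closed, $r(\mathcal G)<w(\mathcal G)$, and the number $n$ of vertices is as small as possible. Then $n\ge3$. We exclude several local patterns in $\mathcal G$ and then show that one of them must occur.

### A. Two tools

The first tool shows that, under two inequalities, the strains on the sides of a triple are governed by separate parts of the graph.

Let $1,2,3$ be vertices of a graph $\mathcal H$. Let $M_{ij}$ be the space of strains $E_{ij}$ of motions of $\mathcal H$, and let $k_{ij}=\dim M_{ij}\le4$. Let $k$ be the dimension of the space of triples $(E_{12},E_{13},E_{23})$. Let $\mathbb F_{ij}\subseteq\mathbb Q(P)$ be the field generated by the entries of the reduced echelon basis of $M_{ij}$.

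**Lemma 9.** Let $\mathcal H$ have fewer than $n$ vertices.

(a) If $k>k_{12}+k_{13}$ and $k>k_{23}$, then each of $\mathbb F_{12},\mathbb F_{13},\mathbb F_{23}$ meets the field generated by the other two only in $\mathbb Q$.

(b) Let $y\in\mathbb Q^2$ be nonzero. If $M_{ij}y=0$, then $k_{ij}=0$. If $\mathbb C^2y^T\subseteq M_{ij}$, then $k_{ij}=4$.

*Proof.* (a) We may assume that $\mathcal H$ is closed. For a nonempty vertex set $Y$, minimality of $n$ gives
$$m(Y):=\dim\operatorname{Mot}(\mathcal H[Y])=7|Y|-w(\mathcal H[Y]).$$
This equals $7$ if $|Y|=1$ and is at least $10$ otherwise.

Let $Y_{ij}$ be the body containing $i$ and $j$ in the closure $\mathcal H'$ of $\mathcal H+ij$. A motion of $\mathcal H$ with $E_{ij}=0$ is trivial on $Y_{ij}$. Every body of $\mathcal H$ lies in $Y_{ij}$ or meets it in at most one vertex.

Let $C(\cdot)$ denote the span of the edge equations of a graph, as linear forms on the solutions of the vertex equations. Theorem 8 holds for $\mathcal H'$, so $C(\mathcal H')$ is the direct sum of the spaces $C(\mathcal H'[Y])$ over its bodies $Y$. Also $C(\mathcal H)$ is the sum of their subspaces $C(\mathcal H[Y])$, and $C(\mathcal H')=C(\mathcal H)+C(ij)$. Therefore
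$$C(\mathcal H)\cap C(ij)=C(\mathcal H[Y_{ij}])\cap C(ij),\qquad C(\mathcal H'[Y_{ij}])=C(\mathcal H[Y_{ij}])+C(ij).$$
The first identity says that $\mathcal H[Y_{ij}]$ has the same space $M_{ij}$ as $\mathcal H$. The second says that its motions with $E_{ij}=0$ are trivial. Hence
$$\mathbb F_{ij}\subseteq\mathbb Q(P_{Y_{ij}}),\qquad m(Y_{ij})=10+k_{ij}. \tag{2}$$

If $|Y_{12}\cap Y_{13}|\ge2$, then $E_{12}=E_{13}=0$ forces $E_{23}=0$, so $k\le k_{12}+k_{13}$. If $1\in Y_{23}$, then $k=k_{23}$. So $Y_{12}\cap Y_{13}=\{1\}$ and $1\notin Y_{23}$.

Put $B_i=Y_{1i}\cap Y_{23}$ for $i=2,3$, and $Y=Y_{12}\cup Y_{13}\cup Y_{23}$. Apply inclusion-exclusion to the vertices and to the bodies of $\mathcal H$ contained in the three sets. Any further bodies of $\mathcal H[Y]$ only decrease $m(Y)$, so
$$10+k\le m(Y)\le 30+k_{12}+k_{13}+k_{23}-7-m(B_2)-m(B_3).$$
Since $k>k_{12}+k_{13}$ and $k_{23}\le4$, we get $m(B_2)+m(B_3)\le16$. Thus $B_2=\{2\}$ and $B_3=\{3\}$.

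Each $Y_{ij}$ therefore meets the union of the other two sets exactly in $\{i,j\}$. By (2), an element of $\mathbb F_{ij}$ that lies in the field generated by the other two is a rational function of $P_i$ and $P_j$ alone. It is invariant under $P\mapsto\Gamma P$ for $\Gamma\in GL_5$, because the accompanying map $Q\mapsto\Gamma^{-T}Q$ preserves all strains. The group $GL_5$ is transitive on independent quadruples of vectors, so the function is constant.

(b) For $\Gamma\in GL_2(\mathbb Q)$, the substitution $P_j\mapsto P_j\Gamma$ is an automorphism of $\mathbb Q(P)$. It fixes $y$ and carries $M_{ij}$ to $M_{ij}\Gamma$. So either property of $y$ is shared by every nonzero rational vector. ∎

The second tool counts the parameters of the lines and their motion together. Fix a *generic motion* $Q$ of $\mathcal G$. This is a combination of a $\mathbb Q(P)$-basis of $\operatorname{Mot}(\mathcal G)$ whose coefficients are algebraically independent over $\mathbb Q(P)$. Since $\mathcal G$ is closed, $Q$ has nonzero strain on every nonadjacent pair. Define
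$$\tilde P_i=\begin{bmatrix}P_i\\ Q_i\end{bmatrix},\qquad \tilde L_i=\text{the column space of }\tilde P_i\text{ in }\mathbb C^{10}.$$
The strain $E_{ij}$ is the pairing of $\tilde P_i$ with $\tilde P_j$ under the symmetric form $((x,\xi),(y,\zeta))\mapsto x^T\zeta+\xi^Ty$. So $\tilde L_i$ is orthogonal to itself and to $\tilde L_j$ for every neighbor $j$. By Lemma 5(b), $\tilde L_v$ is rationally determined by $L_v$ and the spaces $\tilde L_i,\tilde L_j$ of any two neighbors.

For a nonempty vertex set $S$, let $\mathbb K_S$ be the algebraic closure of the field generated by the $\tilde P_i$ with $i\notin S$. Put $\tau(S)=\operatorname{td}((\tilde L_i)_{i\in S}/\mathbb K_S)$.

We have $\operatorname{td}((P,Q)/\mathbb Q)=17n-r(\mathcal G)>17n-w(\mathcal G)$. By minimality, $\mathbb K_S$ has transcendence degree at most $17(n-|S|)-w(\mathcal G-S)$. A basis of $\tilde L_i$ accounts for at most four more parameters. Therefore
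$$\tau(S)>13|S|-\big(w(\mathcal G)-w(\mathcal G-S)\big). \tag{3}$$

A vertex $v$ has *type* $(s,\ell)$ if it lies in $s$ bodies of size two and $\ell$ larger bodies. In that case $w(\mathcal G)-w(\mathcal G-v)=4s+7\ell$.

Suppose that $v$ has at least two neighbors. A motion of $\mathcal G-v$ then has at most one extension to $\mathcal G$. If the extendable motions have codimension $\rho$, then $r(\mathcal G)=w(\mathcal G-v)+7+\rho$. Hence
$$\rho\le4s+7\ell-8. \tag{4}$$
When a vertex $v$ is under discussion, we put $\mathcal H=\mathcal G-v$ and let $\mathbb K_0$ be the algebraic closure of $\mathbb Q(P_i:i\ne v)$. The line $L_v$ is generic over $\mathbb K_0$.

### B. Vertices in few bodies

**Lemma 10.** No vertex has type $(0,0)$, $(1,0)$, $(0,1)$, $(2,0)$ or $(1,1)$.

*Proof.* For the first four types, (3) requires $\tau(v)$ to exceed $13$, $9$, $6$ and $5$, respectively. A line of $\mathbb P^4$ has six parameters, and each case fails as follows.

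- For type $(0,0)$, the motion adds at most seven parameters.
- For type $(1,0)$ with neighbor $1$, it adds at most three. Indeed, the skew solutions of $AP_1=Q_1$ form an affine space of dimension three.
- For type $(0,1)$, it adds none.
- For type $(2,0)$ with neighbors $1,2$, it adds none. Moreover, by Lemma 5(d), $L_v$ meets the quadric surface defined by $E_{\{1,2\}}\ne0$ in the hyperplane $L_1+L_2$. So $\tau(v)\le2+3$.

Now let $v$ have type $(1,1)$. Let $X$ be its larger body, choose distinct $1,2\in X-v$, and let $3$ be its neighbor outside $X$. For a motion of $\mathcal H$, put $Z=Q_3-A_{12}P_3$. Then $P_3^TZ$ is skew, and $E_{i3}=P_i^TZ$ for $i=1,2$. By Lemma 5(b), the space $M$ of these matrices has the dimension $k$ of Lemma 9.

The motion extends to $\mathcal G$ exactly when $P_v^TZ=0$. Let $M_v\subseteq M$ be the subspace so defined, and let $k_v=\dim M_v$. By (4), $k-k_v\le3$.

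The generic motion gives a generic element $Z$ of $M_v$. It is nonzero because $3\notin X$. If it had rank two, $L_v$ would lie in the three-dimensional space $\operatorname{Null}(Z^T)$. This would give $\tau(v)\le2$, contrary to (3). So $k_v\ge1$, and every nonzero element of $M_v$ has the form $hy^T$.

For such an element, $P_v^Th=0$, and skewness gives $P_3^Th=0$. So $h$ is a multiple of the equation $h_v$ of $L_3+L_v$. Let $N=\operatorname{Null}(P_3^T)$. The point $[h_v]$ is generic in the plane $\mathbb P(N)$ over $\mathbb K_0$, while $M$ is defined over $\mathbb K_0$. If $k_v=2$, it follows that $M$ contains $hy^T$ for all $h\in N$ and all $y$. Then $k\ge6$, which is impossible. Hence $k_v=1$ and $k\le4$.

The variety $\{([h],[y])\in\mathbb P(N)\times\mathbb P^1:hy^T\in M\}$ has a component $\Sigma$ that maps onto $\mathbb P(N)$. Since $k\le4$, two linearly independent bilinear forms in $(h,y)$ vanish on $\Sigma$. So $\Sigma$ is a surface whose equation divides both forms. This equation is therefore linear in $h$ alone or in $y$ alone, and surjectivity excludes the former. Thus there is a fixed $y\ne0$ with $Ny^T\subseteq M$.

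For $i=1,2$, the map $P_i^T:N\to\mathbb C^2$ is onto and has a nonzero kernel. Consequently
$$\mathbb C^2y^T\subseteq M_{i3},\qquad k_{i3}\le k-1\le3 .$$
The inclusion is a linear condition on $y$. It has no second independent solution, since $k_{i3}<4$. So $[y]$ is defined over both $\mathbb F_{13}$ and $\mathbb F_{23}$. As $k_{12}=0$, Lemma 9(a) shows that $[y]$ is rational. Lemma 9(b) then gives $k_{13}=4$, a contradiction. ∎

### C. Cubic vertices

Call a vertex of type $(3,0)$ *cubic*. Its three neighbors are pairwise nonadjacent. The next lemma shows that the generic motion is given on them by a single linear map.

**Lemma 11.** Let $v$ be cubic with neighbors $I=\{1,2,3\}$. Let $c=(c_1,c_2,c_3)$, with $c_i\in\mathbb C^2$, span $\operatorname{Null}(P_I)$. Then:

(a) $\tilde P_1c_1+\tilde P_2c_2+\tilde P_3c_3=0$;

(b) $\operatorname{td}(\tilde L_v/\mathbb Q(\tilde L_1,\tilde L_2,\tilde L_3))\le3$;

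(c) $v$ is the only common neighbor of $1$, $2$ and $3$.

*Proof.* Each $c_i$ is nonzero by genericity. Write $\mathbb C^6=U_1\oplus U_2\oplus U_3$ for the block decomposition, and put $\Pi=P_I^{-1}(L_v)$. This is a three-dimensional space containing $c$.

Let $M$ be the space of forms $E_I$ of motions of $\mathcal H$. It is defined over $\mathbb K_0$ and has dimension $k$. Its members vanish on each $U_i$ and at $c$.

A motion of $\mathcal H$ extends to $\mathcal G$ exactly when its form vanishes on $\Pi$. To see this, choose $D\in\mathbb C^{6\times2}$ with $P_ID=P_v$. The edge equations $P_I^TQ_v=-Q_I^TP_v$ are solvable if and only if $c^TE_ID=0$, and their solution has $E_{vv}=-D^TE_ID$. Let $M_v\subseteq M$ consist of the forms that vanish on $\Pi$, and let $k_v=\dim M_v$. By (4), $k-k_v\le4$.

Let $E$ be the form of the generic motion. It is a generic element of $M_v$ over $\mathbb Q(P)$. Its off-diagonal blocks are nonzero, so $k_v\ge1$ and every $M_{ij}$ is nonzero. Also $\operatorname{rank}(E)\ge3$. Otherwise $E$ would be a product of two linear forms. One of them would vanish on two of the $U_i$, and an off-diagonal block would be zero.

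We have $Ec=P_I^TQ_Ic$, and $P_I^T$ is injective. So (a) is equivalent to $Ec=0$. Suppose that $Ec\ne0$.

**Step 1: $E$ is generic in $M$.** Let $c^\perp=\{x:x^TEc=0\}$. The form induced by $E$ on the four-dimensional space $c^\perp/\mathbb Cc$ has rank $\operatorname{rank}(E)-2\ge1$, and it vanishes on $\Pi/\mathbb Cc$. The lines on a quadric surface form a family of dimension one if its rank is at least three, and of dimension two otherwise. Since $\tau(v)\ge2$ by (3), we obtain $\operatorname{rank}(E)\le4$. We also obtain
$$6+k_v\le\operatorname{td}((L_v,E)/\mathbb K_0)\le\operatorname{td}(E/\mathbb K_0)+2\le k+2 .$$
As $k-k_v\le4$, equality holds throughout. So $k-k_v=4$, $k\ge5$, and $E$ is generic in $M$ over $\mathbb K_0$.

**Step 2: $M$ vanishes on a four-dimensional subspace $W$ with $c\notin W$.** Let $\mathcal B\subset\mathbb P^5$ be the common zero set of $M$. It has dimension at most three, since $E$ is irreducible and $k\ge2$.

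Every nonzero $x\in\operatorname{Null}(E)$ gives a point of $\mathcal B$. Indeed, if $x^TE'x\ne0$ for some $E'\in M$, then $E+\epsilon E'$ has larger rank than $E$ for small $\epsilon\ne0$. This contradicts Step 1.

Since $E$ has rank at most four and vanishes on the three-dimensional space $\Pi$, there is a nonzero $x\in\Pi\cap\operatorname{Null}(E)$. We have $[x]\ne[c]$. The restrictions of $M$ to $\Pi$ form a four-dimensional space of conics, whereas the conics through three distinct points form a space of dimension three. Hence
$$\mathcal B\cap\mathbb P(\Pi)=\{[c],[x]\}. \tag{5}$$

Let $\mathcal Y\subseteq\mathcal B$ be the irreducible $\mathbb K_0$-variety with generic point $[x]$. Let $\mathcal Y'\subseteq\mathbb P^4$ be the closure of the image of $\mathcal Y\setminus\{[c]\}$ under $P_I$. The generic line $L_v$ meets $\mathcal Y'$, so both varieties have dimension three.

A generic line meets $\mathcal Y'$ in $\deg\mathcal Y'$ distinct points. All of them lie in the image of $\mathcal Y\setminus\{[c]\}$, because the rest of $\mathcal Y'$ has dimension at most two. By (5), $\deg\mathcal Y'=1$. So $\mathcal Y$ lies in a hyperplane of $\mathbb P^5$.

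The restriction of $E$ to this hyperplane is nonzero, since $\operatorname{rank}(E)\ge3$. The resulting quadric has $\mathcal Y$ as a component. If its equation were irreducible, the generic point $[x]$ of $\mathcal Y$ would be singular, because $Ex=0$. This is impossible, so $\mathcal Y=\mathbb P(W)$ for a four-dimensional subspace $W$. Finally, $c\notin W$ because $\dim\mathcal Y'=3$.

**Step 3: the position of $W$.** Write $W=\operatorname{Null}(\phi)$, where $\phi=[\phi_1\ \phi_2\ \phi_3]$ is $2\times6$ of rank two. Then $\phi c\ne0$. No two blocks $\phi_i,\phi_j$ vanish, because $M_{ij}\ne0$.

Every form that vanishes on $W$ is $x\mapsto(\phi x)^T\psi x$ for some $\psi=[\psi_1\ \psi_2\ \psi_3]$. The zero form arises from a one-dimensional space of $\psi$, namely the products of a skew $2\times2$ matrix with $\phi$. So the conditions
$$\phi_i^T\psi_i\text{ is skew}\quad(i=1,2,3),\qquad (\phi c)^T\psi c=0 \tag{6}$$
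have a solution space of dimension at least $k+1\ge6$. The $i$th skewness condition leaves $4$, $2$ or $1$ dimensions for $\psi_i$, according as $\phi_i$ has rank $0$, $1$ or $2$.

Suppose that no $\phi_i$ is zero. Then all have rank one, and the last condition in (6) must follow from the others. Choose $i$ with $\phi c\notin\operatorname{im}\phi_i$, and $z\ne0$ with $\phi_i^Tz=0$. Take $\psi_i=z\mu^T$ with $\mu^Tc_i\ne0$, and set the other blocks to zero. This violates only the last condition, a contradiction.

So we may assume that $\phi_1=0$. The last condition is then independent of the others, since $\psi_1$ is free. The dimension bound forces $\phi_2$ or $\phi_3$ to have rank one, say $\phi_2$. Let $y_2$ span its null space. Then $W$ contains $U_1$ and $(0,y_2,0)$, so
$$M_{12}y_2=0,\qquad k_{12}\le2 .$$

**Step 4: the contradiction.** Suppose first that $\phi_3$ has rank one, with null vector $y_3$. Then $M_{13}y_3=0$ and $y_2^TM_{23}y_3=0$. In particular $k_{13}\le2$, so Lemma 9(a) applies. The point $[y_2]$ is defined over $\mathbb F_{12}$, and $[y_3]$ is defined over $\mathbb F_{13}$.

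If $y_2^TM_{23}=0$, then $[y_2]$ is also defined over $\mathbb F_{23}$. Otherwise $[y_3]$ is the only solution of $y_2^TM_{23}y=0$, so it is defined over the field generated by $\mathbb F_{12}$ and $\mathbb F_{23}$. In either case one of the two points is rational. Lemma 9(b) gives $M_{12}=0$ or $M_{13}=0$, a contradiction.

Suppose next that $\phi_3$ is invertible. Choose $z_2$ independent of $y_2$, and $z_3\ne0$ with $(0,z_2,z_3)\in W$. Every member of $M$ vanishes on $W$, so its blocks satisfy
$$y_2^TE_{23}z_3=0,\qquad z_2^TE_{23}z_3=0,\qquad E_{12}z_2+E_{13}z_3=0 .$$
Pass to the graph $\mathcal H+12$, and mark its data with primes. We have $k'=k-k_{12}\ge3$, $k'_{12}=0$ and $M'_{13}z_3=M'_{23}z_3=0$. So $k'_{13},k'_{23}\le2$. Both are positive, because $k'\le k'_{13}+k'_{23}$. Thus $[z_3]$ is defined over both $\mathbb F'_{13}$ and $\mathbb F'_{23}$. It is rational by Lemma 9(a), and Lemma 9(b) gives $k'_{13}=0$. This contradiction proves (a).

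By (a), $Q_I=BP_I$ for a $5\times5$ matrix $B$ determined by $\tilde L_1,\tilde L_2,\tilde L_3$. The form $B+B^T$ has the same rank as $E$, which is at least three. It vanishes on $L_1,L_2,L_3$ and, by Lemma 5(d), on the line of every common neighbor. The lines on a quadric of rank $3$, $4$ or $5$ in $\mathbb P^4$ form a family of dimension three. This proves (b).

A second common neighbor would put five generic lines on a nonzero quadric. Lying on such a quadric is a closed condition, so one counterexample suffices. Take the lines spanned by $e_i$ and $e_{i+1}+e_{i+2}$, with indices modulo five. A symmetric matrix $\Theta$ that vanishes on them satisfies $\Theta_{ii}=0$, $\Theta_{i+1,i+2}=0$ and $\Theta_{i,i+1}+\Theta_{i,i+2}=0$ for all $i$. So $\Theta=0$, which proves (c). ∎

**Lemma 12.** No two cubic vertices are adjacent. No vertex of type $(4,0)$ has four cubic neighbors.

*Proof.* Suppose that $v$ and $u$ are cubic, with neighbors $\{1,2,u\}$ and $\{3,4,v\}$. The vertices $1,2,3,4$ are distinct, since $uv$ lies in no triangle. For $S=\{u,v\}$, (3) gives $\tau(S)>26-20=6$.

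By genericity, $L_u$ is spanned by its two intersection points with the hyperplanes $L_3+L_4$ and $L_1+L_2$. The first has transcendence degree at most two over $\mathbb K_S$, by Lemma 5(d).

Write the second as $P_1c_1+P_2c_2$. Lemma 11(a) at $v$ gives $\tilde P_1c_1+\tilde P_2c_2\in\tilde L_u$. This space is orthogonal to itself, to $\tilde L_3$ and to $\tilde L_4$. Hence
$$c_1^TE_{12}c_2=0,\qquad E_{j1}c_1+E_{j2}c_2=0\quad(j=3,4). \tag{7}$$
Suppose that $[(c_1,c_2)]\in\mathbb P^3$ has transcendence degree two over $\mathbb K_S$. Then it is a generic point of a component of the quadric in (7), so the linear equations in (7) hold on the span of that component. Whether $E_{12}$ has rank one or two, this span contains $\mathbb C^2\oplus0$ or $0\oplus\mathbb C^2$. So vertex $1$ or vertex $2$ is adjacent to $3$, $4$ and $v$. This contradicts Lemma 11(c) at $u$.

Therefore $\operatorname{td}(\tilde L_u/\mathbb K_S)\le2+1$. The same bound holds for $v$, so $\tau(S)\le6$, a contradiction.

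Now suppose that $u$ has type $(4,0)$ and cubic neighbors $v_1,\dots,v_4$. For $S=\{u,v_1,\dots,v_4\}$, (3) gives $\tau(S)>65-48=17$. Let $I_l$ be the pair of neighbors of $v_l$ other than $u$. These pairs avoid $S$, and $I_1\ne I_2$ by Lemma 11(c).

For $l=1,2$, Lemma 11(a) gives a nonzero vector $\sum_{i\in I_l}\tilde P_ic_i$ in $\tilde L_u$. This vector is orthogonal to itself, so its coefficients define a point on the quadric surface given by $E_{I_l}\ne0$. The two vectors span $\tilde L_u$, because they project to the intersections of the generic line $L_u$ with two distinct hyperplanes. So $\operatorname{td}(\tilde L_u/\mathbb K_S)\le4$. Lemma 11(b) now gives $\tau(S)\le4+4\cdot3=16$, a contradiction. ∎

### D. Proof of Theorem 8

Give each vertex $v$ the weight $\sum_{X\ni v}(7-10/|X|)$, summed over bodies. The weights add up to $w(\mathcal G)$. A vertex of type $(s,\ell)$ has weight at least $2s+\frac{11}{3}\ell$.

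Let every cubic vertex take $\frac13$ from each of its neighbors. By Lemma 12, a cubic vertex ends with weight $7$, and a vertex of type $(4,0)$ keeps at least $7$. By Lemma 10, every other vertex has $\ell\ge2$, or $\ell=1$ and $s\ge2$, or $s\ge5$. It keeps at least $\frac53s+\frac{11}{3}\ell\ge7$. So $w(\mathcal G)=7n+\Delta$ with $\Delta\ge0$.

On the other hand, minimality gives $w(\mathcal G-v)=r(\mathcal G-v)\le7(n-1)-10$ for every $v$. Hence $4s+7\ell\ge17+\Delta$, and every original weight is at least $(17+\Delta)/2$. Summing gives $7n+\Delta\ge n(17+\Delta)/2$, which is impossible for $n\ge3$. So no counterexample exists. ∎

## V. Joint Position, Velocity and Clock Estimation

We now use Theorem 8 to decide when the timestamps determine the configuration.

### A. Local uniqueness

**Definition 13.** A set of messages is **sparse** if, for every set $X$ of at least two nodes, at most $7|X|-10$ of them have both ends in $X$.

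We need the following theorem of Pym and Perfect [14]. Let $h_1,h_2$ be integer-valued, nondecreasing, submodular set functions that vanish on the empty set. Then $|\mathcal F'|\le h_1(\mathcal F')+h_2(\mathcal F')$ for all $\mathcal F'\subseteq\mathcal F$ if and only if $\mathcal F$ has a partition $\mathcal F_1,\mathcal F_2$ with $|\mathcal F'|\le h_i(\mathcal F')$ for all $\mathcal F'\subseteq\mathcal F_i$, $i=1,2$.

**Theorem 14 (Main result).** Under Assumption 1, let $(\mathcal D,\sigma)$ be a generic mobile framework in $\mathbb R^3$ with $n\ge2$ nodes, and ignore the directions of the messages.

(a) A set of messages indexes independent rows of $R$ if and only if it is the disjoint union of a forest and a sparse set.

(b) The framework is infinitesimally joint rigid if and only if $\mathcal D$ contains a spanning tree and, disjoint from it, a sparse set of $7n-10$ messages.

*Proof.* We first show that $\mathcal F$ is sparse if and only if $|\mathcal F'|\le r(\mathcal F')$ for all $\mathcal F'\subseteq\mathcal F$. These inequalities imply sparsity, because a graph on $X$ has rank at most $7|X|-10$. Conversely, let $\mathcal F'$ be sparse. Each of its messages lies in one body of the closure of its link graph. Summing over these bodies and using Theorem 8 gives
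$$|\mathcal F'|\le\sum_X(7|X|-10)=r(\mathcal F').$$

The function $r$ is the dimension of a sum of subspaces, and $g$ is the graphic rank function. Both satisfy the hypotheses of the Pym–Perfect theorem, so (a) follows from Lemma 7. A forest has at most $n-1$ messages and a sparse set has at most $7n-10$. So (b) follows from (a) and Lemma 3. ∎

Sparsity is tested by the $(7,10)$ pebble game [15]. Matroid union algorithms [16] therefore compute the generic rank of $R$ in polynomial time. For a rigid network they also select $8n-11$ messages that suffice.

**Example 15.** The count $8|X|-11$ suggested by Lemma 3 does not characterize independence. A four-cycle with five messages per link satisfies this count on every set of at least two nodes. Yet its $20$ messages have generic rank $16+3=19$.

The graph $K_{2,4}$ with five messages per link is generically rigid. Four messages from each link form a sparse set of size $32=7\cdot6-10$, and the rest contain a spanning tree. With static nodes this graph is flexible even in the plane.

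Now add a path on four new nodes, and join these nodes to four distinct old nodes, one each. Any $t$ new nodes, with $1\le t\le4$, meet at most $2t-1$ links, and $4(2t-1)\le7t$. A set with at most one old node induces a forest. So four messages per link remain sparse. Repeating this step gives rigid networks with $(7n-10)/4$ links for $n=6,10,14,\dots$. No rigid network has fewer, since a sparse set uses at most four messages per link.

### B. Global uniqueness

We use two published results. Tanigawa [17] proved that a graph is generically globally rigid in $\mathbb R^d$ if it is generically rigid in $\mathbb R^d$ after the deletion of any one vertex. Gortler and Thurston [18, Theorem 4] proved that generic global rigidity in $\mathbb R^d$ is equivalent for the Euclidean metric and for every pseudo-Euclidean metric.

**Theorem 16.** Under Assumption 1, let $(\mathcal D,\sigma)$ be a generic mobile framework with $n\ge4$ nodes. Suppose that $\mathcal D-i$ satisfies the condition of Theorem 14(b) for every node $i$. Then every configuration $\sigma'$ that satisfies Assumption 1 and produces the same timestamps is the image of $\sigma$ under a trivial transformation.

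*Proof.* **Step 1: the conics agree.** Fix a message $e$ between $i$ and $j$. The rigid frameworks $\mathcal D-i$ and $\mathcal D-j$ share at least two nodes, so $\mathcal D-e$ is rigid by Lemma 3. Let $\mathcal D-e$ have $m$ messages, and let $\mathbf T$ be the list of their sending and receiving timestamps. Implicit differentiation of (1) and the Jacobian criterion give
$$\operatorname{td}(\mathbf T/\mathbb Q)=m+8n-11 .$$

Consider the coefficients of all the polynomials $f_{uv}/\langle b_1,b_1\rangle$ as rational functions of the configuration. Their differentials annihilate the trivial variations, so at most $8n-11$ of them are algebraically independent. Their values at $\sigma'$ thus generate a field $\mathbb F$ of transcendence degree at most $8n-11$.

By (1) for $\sigma'$, the receiving timestamps are algebraic over the field generated by $\mathbb F$ and the sending timestamps. So $\mathbb F(\mathbf T)$ has transcendence degree at most $m+8n-11$. It is therefore algebraic over $\mathbb Q(\mathbf T)$, and $\mathbb F\subseteq\mathbb T_e$. By Lemma 4(b), $f_{ij}(\sigma')$ is a multiple of $f_{ij}(\sigma)$.

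**Step 2: the events agree.** The multiplier on the link $ij$ equals the positive number $\langle b'_i,b'_i\rangle/\langle b_i,b_i\rangle$, and also the corresponding ratio at $j$. The link graph is 2-connected, since every $\mathcal D-i$ is connected. So all multipliers coincide, and after scaling $\sigma'$ they equal one.

Form a graph $\mathcal G^{(2)}$ on the $2n$ generic events $x_i(0),x_i(1)$. Join two events if they belong to the same node or to linked nodes. For each link, the six squared Minkowski distances among its four events are linearly equivalent to the six coefficients of $f_{ij}$. Hence $\sigma$ and $\sigma'$ give the same squared edge lengths on $\mathcal G^{(2)}$.

Delete the two events of node $i$. An infinitesimal flex of the remaining bar framework preserves each remaining polynomial $f_{uv}$ on a link. It is therefore a trivial variation of $\mathcal D-i$ with $\kappa=0$. So the remaining graph is generically rigid in dimension four, a property that does not depend on the signature.

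Either event of $i$ has at least four neighbors in that graph, so restoring it preserves rigidity. Thus $\mathcal G^{(2)}$ is rigid after the deletion of any vertex. By [17] and [18], all squared Minkowski distances between the events agree for $\sigma$ and $\sigma'$.

The events affinely span $\mathbb R^4$, so the two configurations differ by an affine Minkowski isometry. It preserves the direction of time because $\alpha_i,\alpha'_i>0$. ∎

### C. Arbitrary schedules

Theorems 14 and 16 require algebraically independent sending times, which excludes broadcasts. This requirement disappears when every link carries five messages with distinct timestamp pairs. For example, three broadcast rounds over bidirectional links provide six.

**Corollary 17.** Under Assumption 1, let $\sigma$ be generic and $n\ge2$. Suppose that every edge of the link graph $\mathcal G$ carries at least five messages with distinct timestamp pairs, in any directions and at any times.

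(a) The framework is infinitesimally joint rigid if and only if the multigraph with four copies of each link contains a sparse set of $7n-10$ edges.

(b) It is infinitesimally joint rigid if $\mathcal G$ is 5-connected. This fails for some 4-connected graphs.

(c) If $\mathcal G$ is 6-connected, the timestamps determine $\sigma$ up to a trivial transformation.

*Proof.* (a) By Lemmas 4(a) and 6, $\operatorname{rank}(R)=r(\mathcal G)+g(\mathcal G)$. A graph with $r(\mathcal G)=7n-10$ is connected, so rigidity is equivalent to $r(\mathcal G)=7n-10$.

Let $\mathcal E_4$ be the quadrupled edge set. By the proof of Theorem 14, its sparse subsets form the matroid induced by $r$. This matroid has rank $\min_{\mathcal F\subseteq\mathcal E_4}\{r(\mathcal F)+|\mathcal E_4\setminus\mathcal F|\}$ [16]. The minimum equals $r(\mathcal G)$, because one link raises $r$ by at most four.

(b) It suffices to show that every closed 5-connected graph is complete. We use induction on $n$, the case $n=6$ being clear. By Theorem 8, the original vertex weights of Section IV-D sum to less than $7n$. So some vertex $v$ has weight less than $7$.

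If $v$ lay in two or more bodies, their sizes would be $(2,2)$, $(2,3)$, $(2,4)$ or $(2,2,2)$. Its degree would then be at most four. So $v$ lies in a single body, and its neighbors form a clique. It follows that $\mathcal G-v$ is closed and 5-connected, hence complete. Lemma 5(c) shows that $\mathcal G$ is complete.

For sharpness, take a 4-regular 4-connected graph on $t\ge6$ vertices. Replace each vertex by a $K_4$, with one original edge at each new vertex. The result is 4-connected, and $r\le18t+8t<28t-10$.

(c) By (b), every $\mathcal D-i$ is infinitesimally joint rigid. Lemma 4(a) replaces Step 1 in the proof of Theorem 16, and Step 2 is unchanged. ∎

For comparison, a static network in $\mathbb R^3$ can be jointly rigid only if its link graph is distance rigid. Some 11-connected graphs are not [13], [19].

## VI. Conclusion

We characterized generic infinitesimal joint rigidity for three-dimensional TOA networks with constant velocities, affine clocks and exact timestamps. With generic sending times, the messages must contain a spanning tree and a disjoint sparse set of size $7n-10$. With five distinct messages per link, we obtained a characterization that holds for every schedule. Both results follow from a rank formula for generic lines in four-dimensional space.

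The conditions for global uniqueness are sufficient only, and an exact characterization remains open. Broadcast schedules with fewer than five messages per link are not covered. Finally, the results concern identifiability and give no bound on noise amplification, which may be large when the nodes move slowly. Quantifying it is a natural next step.
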